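# Zero-Delay Coding versus Uncoded Transmission for a Bivariate Gaussian on a Gaussian MAC: The Exact Threshold for Weak Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncoded transmission of two equal-variance Gaussian sources with correlation $\rho$ over a Gaussian multiple access channel (GMAC) is known to be optimal up to the signal-to-noise ratio (SNR) $\rho/(1-\rho^2)$. This paper asks at which SNR a distributed zero-delay code first does better, and finds an explicit algebraic threshold $P^*(\rho)$. For every $0\le\rho<1$ and every SNR above $P^*$, monotone encoders with a single jump beat uncoded transmission. For all sufficiently small $\rho>0$, no zero-delay code beats it at or below $P^*$. The threshold is then exact, and lies about 3 dB above the known range. For every $0<\rho<1$, uncoded transmission is locally optimal below $P^*$ and is not locally optimal above it, where distance between encoders is measured in mean square. Global optimality up to $P^*$ is left open for larger correlations.

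## I. Introduction

A Gaussian source needs no coding on a Gaussian channel of the same bandwidth: scaling and minimum mean square error (MMSE) decoding reach the Shannon limit [1]. For two symmetric correlated sources on a GMAC, such *uncoded transmission* remains optimal at every SNR if only their common part is to be recovered [2].

Here both sources are to be recovered. Lapidoth and Tinguely [3] proved that uncoded transmission is then optimal up to the SNR
$$P_{LT}=\frac{\rho}{1-\rho^2},$$
and gave block codes that outperform it at high SNR. Floor et al. [4] imposed zero delay and sought simple nonlinear mappings that improve on it beyond $P_{LT}$. Their nested quantizer and scalar quantizer linear coder succeed for most of the remaining SNR values. Later work extended these schemes to more sources [5] and optimized zero-delay mappings numerically [6], [7]. On the converse side, [8] gives sufficient conditions for uncoded optimality that include the one in [3], and [9], [10] derive outer bounds by conditioning on the common part.

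The word "most" leaves a question: *at which SNR does a zero-delay code first beat uncoded transmission?* The answer is not $P_{LT}$. We give a larger value $P^*(\rho)$, which is the exact answer for sufficiently small $\rho$. For every $0<\rho<1$ it is the point where local optimality is lost. We know of no earlier necessary and sufficient condition for this problem at any positive correlation.

Three earlier ideas are used. Our encoder adds a rare large jump to the uncoded signal. This is a one-sample analogue of the superimposed quantizer in [3], and resembles on-off signaling for capacity per unit cost [11]. That a discontinuous mapping can beat all linear ones in a quadratic Gaussian problem goes back to Witsenhausen [12]. Making the sources independent by conditioning, as in [9], [10], [13], is part of our converse.

Section II states the problem and the results. Section III analyzes the jump scheme, and Section IV proves the converses. Section V gives numerical values and Section VI summarizes. One estimate is deferred to the Appendix.

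## II. Problem statement and main results

### A. Problem statement

The sources are $x_m=v+w_m$, $m=1,2$, where $v\sim\mathcal N(0,\rho)$ and $w_m\sim\mathcal N(0,1-\rho)$ are independent and $0\le\rho<1$. The covariance matrix $C_x$ of $x=(x_1,x_2)$ has eigenvalues $\lambda_1=1+\rho$ and $\lambda_2=1-\rho$. The receiver observes
$$z=f_1(x_1)+f_2(x_2)+n,$$
with independent noise $n\sim\mathcal N(0,1)$.

A *code* consists of measurable encoders $f_m:\mathbb R\to\mathbb R$ and a decoder $\hat x(z)$. The powers $P_m=\mathbf Ef_m^2$ must satisfy $P_1+P_2\le2P$, where $P>0$ is the SNR. The distortion is $D=\frac12\mathbf E|x-\hat x|^2$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and $\|\cdot\|_s$ for the $L^s$ norm. For any pair $(b_1,b_2)$ we put $b_\pm=(b_1\pm b_2)/\sqrt2$.

### B. Uncoded transmission and the threshold

Uncoded transmission uses $f_m(x_m)=ax_m$ with $a=\sqrt P$. Define
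$$T=1+2P\lambda_1,\qquad c=\frac{a\lambda_1}{\sqrt T},\qquad d=\frac{\lambda_1}{T}=1+\rho-2c^2 .$$
Here $T$ is the variance of $z$, and $c$ is the correlation coefficient of $x_m$ and $z$. The MMSE estimate is $kz$ with $k=ad\,(1,1)$. Its error covariance $K_0$ has eigenvalues $d$ and $\lambda_2$ in the $+$ and $-$ directions, so the distortion is $D_u=(d+\lambda_2)/2$.

The SNR is an increasing function of $c$:
$$P=\frac{c^2}{(1+\rho)(1+\rho-2c^2)}.\tag{1}$$
The values $c=\sqrt\rho$ and $c=(1+\rho)/2$ correspond to $P_{LT}$ and $1/(2\lambda_2)$. Let
$$\begin{aligned}G(c)&=(c-\rho)^2-\rho(2+\rho-2c^2)(1-c)^2\\&=2\rho c^4-4\rho c^3+(1-\rho^2)c^2+2\rho(1+\rho)c-2\rho .\end{aligned}\tag{2}$$
For $0<\rho<1$, the function $G(c)/(1-c)^2$ is strictly increasing on $[\rho,1)$. It is negative at $\sqrt\rho$ and positive at $(1+\rho)/2$. Let $c^*$ be its zero, and let $P^*(\rho)$ be the value of (1) at $c^*$. Then
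$$P_{LT}<P^*<\frac1{2(1-\rho)},\qquad P^*=2\rho\,\big(1+O(\sqrt\rho)\big)\quad\text{as }\rho\to0.\tag{3}$$
For $\rho=0$ we set $P^*=0$.

### C. Main results

**Theorem 1.** Let $0\le\rho<1$ and $P>P^*(\rho)$. There are codes with $D<D_u$ and $P_1=P_2=P$ whose encoders are increasing and piecewise linear with one jump. They can be taken arbitrarily close to the uncoded encoders in mean square.

**Theorem 2.** There is $\rho_0>0$ such that for $0<\rho\le\rho_0$, uncoded transmission is optimal among all zero-delay codes if and only if $P\le P^*(\rho)$.

**Theorem 3.** Let $0<\rho<1$ and $P<P^*(\rho)$. There is $r=r(\rho,P)>0$ such that every zero-delay code with $\sum_m\|f_m(x_m)-ax_m\|^2\le r$ has $D\ge D_u$.

## III. A distributed zero-delay scheme with one jump

This section proves Theorem 1. Choose $b>\sqrt T(1-c)$ and $t$ with $\sqrt T<t<c\sqrt T+b$. For large $R$, let
$$f_1(x_1)=a_Rx_1+bR\,\mathbf 1\{x_1>R\},\qquad f_2(x_2)=a_Rx_2-bR\,\mathbf 1\{x_2<-R\}.$$
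The decoder outputs $R(1,\rho)$ if $z>tR$, and $-R(\rho,1)$ if $z<-tR$. Otherwise it applies the linear decoder for uncoded transmission with gain $a_R$. Put $\pi_R=\Pr\{x_1>R\}$.

**Power:** Both powers equal $P$ for a gain $a_R>0$ satisfying
$$a_R^2=P-\big(2ab+b^2+o(1)\big)R^2\pi_R.$$
The derivative of $D_u$ with respect to $P$ is $-d^2$. Uncoded transmission with gain $a_R$ therefore has distortion $D_u+d^2(2ab+b^2+o(1))R^2\pi_R$.

**Anomalous distortion:** Run the jump scheme and this uncoded scheme on the same $(x,n)$. Their estimates agree unless $x_1>R$, $x_2<-R$, or $|a_R(x_1+x_2)+n|>tR$.

Since $t^2>T$, the third event has probability $O(\pi_Re^{-\kappa R^2})$ for some $\kappa>0$. The same holds for the intersection of the first two, which implies $x_1-x_2>2R$. All errors are $O(R+|x|+|n|)$, so by Hölder's inequality these two exceptional events contribute $o(R^2\pi_R)$.

**Gain from a jump:** Conditionally on $x_1>R$, we have $x/R\to(1,\rho)$ and $n/R\to0$ in every $L^s$ with $s<\infty$. Thus $z/R\to c\sqrt T+b>t$, and the jump scheme has conditional squared error $o(R^2)$.

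The uncoded estimate divided by $R$ tends to $(c^2,c^2)$. The event $x_2<-R$ is symmetric. Collecting terms,
$$D_u-D=R^2\pi_R\big[(1-c^2)^2+(\rho-c^2)^2-d^2(2ab+b^2)+o(1)\big].\tag{4}$$

At $b=\sqrt T(1-c)$ we have
$$d^2(2ab+b^2)=(1+\rho-2c^2)(1-c)(1+\rho+c-\rho c),$$
and the limit of the bracket in (4) expands to $G(c)$. This is positive for $P>P^*$, and it stays positive for slightly larger $b$. Hence $D<D_u$ for all large $R$. The squared distance from the uncoded encoders is $O(R^2\pi_R)$, which tends to zero. ∎

## IV. Optimality of uncoded transmission

We use four standard facts.

- **(F1)** For probability laws $\mathbb P,\mathbb P'$, we have $\mathbf E_{\mathbb P}F\le \mathrm{KL}(\mathbb P\|\mathbb P')+\log\mathbf E_{\mathbb P'}e^F$.
- **(F2)** $\int(\sqrt{\mathrm d\mathbb P}-\sqrt{\mathrm d\mathbb P'})^2\le\mathrm{KL}(\mathbb P\|\mathbb P')$.
- **(F3)** The orthonormal Hermite polynomials satisfy $H_j'=\sqrt jH_{j-1}$. For jointly Gaussian standard variables $\xi,\xi'$ with correlation $r$, $\mathbf EH_i(\xi)H_j(\xi')=r^j\mathbf 1\{i=j\}$.
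- **(F4)** Let $\Lambda$ be the density of a nondegenerate joint Gaussian law with respect to the product of its two marginals. Under the product law, $\Lambda\in L^s$ for some $s>2$. As the canonical correlations tend to zero, $\Lambda\to1$ in every $L^s$ with $s<\infty$.

### A. Distortion calculation

From now on the decoder is $\mathbf E[x|z]$, with error covariance $K$.

**Comparison with a linear scheme:** Fix gains $\alpha\in\mathbb R^2$ and write $z=\alpha\cdot x+U+n$. Let $\mathbb P$ be the law of $(x,z)$, and let $\mathbb Q$ be the law obtained when $U=0$. Unmarked expectations refer to $\mathbb P$.

Under $\mathbb Q$, the variables $z\sim\mathcal N(0,T)$ and $y=x-kz\sim\mathcal N(0,K_0)$ are independent, where
$$T=1+\alpha^TC_x\alpha,\qquad K_0=(C_x^{-1}+\alpha\alpha^T)^{-1},\qquad k=K_0\alpha .$$
For $\alpha=(a,a)$ this agrees with Section II. Put
$$\Delta(z)=\mathbf E[y|z],\qquad \Gamma=K_0^{-1}\Delta .$$
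Let $\mathbb Q'$ be the law obtained from $\mathbb Q$ by adding $\Delta(z)$ to $x$, and let $S=\mathrm{KL}(\mathbb P\|\mathbb Q')$. With $n_0=z-\alpha\cdot x$,
$$L=\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q}=e^{n_0U-U^2/2},\qquad L'=\frac{\mathrm d\mathbb Q'}{\mathrm d\mathbb Q}=e^{\Gamma\cdot y-\Gamma\cdot\Delta/2}.$$
Taking the expectation of $\log(L/L')$ gives
$$\|U\|^2=\mathbf E[\Gamma\cdot\Delta]+2S.\tag{5}$$

The entropy of $(x,z)$ is $\frac12\log((2\pi e)^3\det C_x)$, so we also have
$$2S=\log\frac{\mathbf Ez^2\,\det K}{\det C_x}+\Psi(\mathbf Ez^2/T)+\Psi(K_0^{-1}K).\tag{6}$$
Here $\Psi(M)$ is the sum of $\mu-1-\log\mu$ over the eigenvalues $\mu$ of $M$. The first term in (6) does not depend on $\alpha$, and it is nonnegative by the Gaussian maximum entropy bound.

**Excess distortion:** Take $\alpha=(a,a)$ and define
$$u_m=f_m(x_m)-ax_m,\qquad \varepsilon=\|u_1\|^2+\|u_2\|^2,\qquad \beta_m=\langle u_m,x_m\rangle ,$$
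so that $U=u_1+u_2$. Expanding the square gives
$$\mathbf E|y|^2=2D_u-2ad^2(\beta_1+\beta_2)+2Pd^2\|U\|^2.$$
The power constraint reads $2a(\beta_1+\beta_2)+\varepsilon\le0$. Since $2D=\mathbf E|y|^2-\|\Delta\|^2$,
$$2(D-D_u)\ge J:=\mathcal C(u)-\|\Delta\|^2,\qquad \mathcal C(u)=d^2\big(\varepsilon+2P\|U\|^2\big).\tag{7}$$
In the $\pm$ coordinates,
$$\|\Delta\|^2=d^2\|\Gamma_+\|^2+\lambda_2^2\|\Gamma_-\|^2,\qquad \|U\|^2=d\|\Gamma_+\|^2+\lambda_2\|\Gamma_-\|^2+2S.\tag{8}$$
Eliminating $\Gamma_+$ and using $d^2(1+2P)=d+\rho d^2/\lambda_1$, we obtain
$$J=2dS+\frac{d^2}{\lambda_1}\big(\rho\varepsilon-2\langle u_1,u_2\rangle\big)+2\lambda_2(\rho-c^2)\|\Gamma_-\|^2.\tag{9}$$

Removing the means of the encoders leaves the MMSE unchanged and does not increase the power. After this, $2\langle u_1,u_2\rangle\le\rho\varepsilon$ by (F3), so $J\ge0$ whenever $c^2\le\rho$. This recovers the range $P\le P_{LT}$ of [3]. Below we assume $P_{LT}<P\le P^*$, that is, $\sqrt\rho<c\le c^*$.

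### B. The effect of distributed encoding

By (9), a better code must convey information about the difference $x_-$. The next lemma limits how cheaply separate encoders can do so.

Let $\mathcal G_1$ be generated by $(v,x_2,z)$ and $\mathcal G_2$ by $(v,x_1,z)$. Define
$$\eta_m=\frac{w_m}{\lambda_2}-an,\qquad h_m=\mathbf E[\eta_m|\mathcal G_m],\qquad \bar h_m=\mathbf E[h_m|v,n],$$
$$U_m=\mathbf E[U|\mathcal G_m],\qquad \chi^2=\|U-U_1\|^2+\|U-U_2\|^2.$$
We also need the positive constants
$$\nu=d(1+\rho-\rho c),\qquad A=\rho d^2(1-c),$$
$$\sigma=\frac{\rho dc(1+\rho-2c)}{\lambda_1},\qquad B=\rho d(1-c)(1+\rho-2c).$$
Substituting $d=1+\rho-2c^2$ and $P=c^2/(\lambda_1d)$ shows that
$$A=d(\nu-d),\quad \sigma+\nu=d^2(1+2P),\quad \frac1A+\frac{2P}\sigma=\frac1B,\quad \lambda_2(\lambda_2-\nu)=B+2G(c).\tag{10}$$

**Lemma 1.** For $0<\rho<1$ and $P_{LT}<P\le P^*$,
$$J\ge dS+\tfrac12\sigma\chi^2+2B\langle\bar h_1,\bar h_2\rangle-2d^2\langle u_1,u_2\rangle.\tag{11}$$

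*Proof.* The variables $(v,w_2,f_1(x_1)+n)$ generate $\mathcal G_1$, and $w_2$ is independent of $(v,w_1,n)$. So $h_1$ is a function of $(v,f_1(x_1)+n)$, and similarly for $h_2$. Hence $h_1$ and $h_2$ are independent given $(v,n)$, and
$$\langle h_1,h_2\rangle=\langle\bar h_1,\bar h_2\rangle.\tag{12}$$

Let $\zeta_m=\eta_m-aU=(x_m-v)/\lambda_2-a(z-ax_1-ax_2)$. Since $\mathbf E[w|x]=\lambda_2C_x^{-1}x$, we have $\mathbf E[\zeta|x,z]=K_0^{-1}y$, and so $\mathbf E[\zeta|z]=\Gamma$. Therefore
$$h_m=\Gamma_m+g_m+aU_m,\qquad g_m=\mathbf E[\zeta_m-\Gamma_m|\mathcal G_m],\qquad \mathbf E[g_m|z]=0.\tag{13}$$

Adjoin $v$ to $\mathbb P$ and $\mathbb Q'$ through its conditional law given $x$. The divergence remains $S$. The derivative in $x_m$ of the log-density of $\mathbb Q'$ is $-(\zeta_m-\Gamma_m)$. Under $\mathbb Q'$, the conditional law of $\zeta_m-\Gamma_m$ given $\mathcal G_m$ is thus $\mathcal N(0,p)$, where $p=1/\lambda_2+P$. Applying (F1) to $F=g_m(\zeta_m-\Gamma_m)/p-g_m^2/(2p)$ gives
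$$\|g_m\|^2\le2pS.\tag{14}$$

By (13), (14) and $\|U_1\|^2+\|U_2\|^2=2\|U\|^2-\chi^2$,
$$\|h_+\|\le\sqrt{\|\Gamma_+\|^2+4pS}+\sqrt{2P\big(\|U\|^2-\chi^2/2\big)}.$$
Also $\mathbf E[h_-|z]=\Gamma_-$, so (12) gives
$$\|\Gamma_-\|^2\le\|h_-\|^2=\|h_+\|^2-2\langle\bar h_1,\bar h_2\rangle.$$
The Cauchy–Schwarz inequality and the third identity in (10) now yield
$$B\|\Gamma_-\|^2\le A\big(\|\Gamma_+\|^2+4pS\big)+\sigma\big(\|U\|^2-\chi^2/2\big)-2B\langle\bar h_1,\bar h_2\rangle.\tag{15}$$

On the other hand, (7), (8) and (10) give
$$J=2\nu S+\sigma\|U\|^2+A\|\Gamma_+\|^2-(B+2G(c))\|\Gamma_-\|^2-2d^2\langle u_1,u_2\rangle.$$
Insert (15) and use $G(c)\le0$. This proves (11) with $2\nu-4pA$ as the coefficient of $S$.

Finally, $d\le\lambda_2$ and $Pd<\frac12$ give $pd\le\frac32$, while $\rho(1-c)\le c^2(1-c)<\frac14$. Thus $2\nu-4pA\ge2d(1-2\rho(1-c))\ge d$. ∎

If encoder 2 stays uncoded, then $u_2=0$ and $h_2=0$, so $J\ge0$. For every $0<\rho<1$, therefore, changing only one encoder cannot help at or below $P^*$.

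### C. Weak correlation: proof of Theorem 2

The "only if" part follows from Theorem 1. For the "if" part, we show that the first two terms of (11) dominate the last two. In this subsection and the Appendix, $C$ and the implied constants are absolute, and $o(1)$ refers to $\rho\to0$ uniformly over codes.

**Lemma 2.** Suppose the encoders have zero mean and $P_1+P_2\le6\rho$. Let $\tilde U,\tilde\Delta,\tilde S$ be the quantities of Section IV-A for the gains $\alpha_m=\langle f_m,x_m\rangle$, and put $\delta^2=\tilde S+\|\tilde U\|^4$. For sufficiently small $\rho$,
$$\|\mathbf E[\tilde\Delta|v,n]\|\le C\delta,\qquad \|\mathbf E[\tilde U|v]\|=o(1)\,\delta.$$

The proof is in the Appendix. It is the step that uses the zero-delay restriction.

**Normalization:** Suppose some code has $D<D_u$ with $P_{LT}<P\le P^*$. For small $\rho$, (3) gives $\rho\le P\le3\rho$.

Remove the means of the encoders and scale both up to total power $2P$. If necessary, change both signs so that $\sum_m\langle f_m,x_m\rangle\ge0$. None of these steps increases the MMSE. We then have
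$$J<0,\qquad \varepsilon=-2a(\beta_1+\beta_2)\le4P.\tag{16}$$

**Second moments:** By (F3) and (16),
$$2\langle u_1,u_2\rangle\le\tfrac12\rho(\beta_1+\beta_2)^2+\rho^2\varepsilon\le\big(\tfrac12\rho+\rho^2\big)\varepsilon.$$
Since $J<0$ and $c^2=O(\rho)$, identity (9) forces $\varepsilon\le C\|\Delta_-\|^2$.

By (5), both $S$ and $\|\Delta\|^2$ are $O(\varepsilon)$. In particular $S$ is small, so (6) gives $K-K_0=O(\sqrt S)$. From $K=C_x-\mathbf E\hat x\hat x^T$ with $\hat x=kz+\Delta$, we find
$$K_{--}=\lambda_2-\|\Delta_-\|^2,\qquad K_{+-}=-ad\lambda_2(\beta_1-\beta_2)-\langle\Delta_+,\Delta_-\rangle.$$
The first relation gives $\varepsilon=O(\sqrt S)$. The second then gives $a(\beta_1-\beta_2)=O(\sqrt S)$. Together with (16),
$$\varepsilon^2\le CS,\qquad \rho|\beta|^2\le CS.\tag{17}$$

**Nonlinear part:** The gains in Lemma 2 are $\alpha_m=a+\beta_m$. The variable $\tilde U=U-\beta\cdot x$ is orthogonal to $x$, and $\|\tilde U\|^2=O(\varepsilon)$. Marking all quantities for these gains with a tilde,
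$$\mathbf Ez^2=\tilde T+\|\tilde U\|^2,\qquad K=\tilde K_0+\tilde k\tilde k^T\|\tilde U\|^2-\mathbf E\tilde\Delta\tilde\Delta^T.$$
By (5), $\|\tilde\Delta\|^2=O(\varepsilon)$, so both $\Psi$ terms in (6) are $O(\varepsilon^2)$ for these gains. Hence $\tilde S\le S+C\varepsilon^2$. By (17), Lemma 2 applies with $\delta^2\le CS$.

**Correlation of the inputs:** The two summands of $\tilde U$ are independent given $v$. Their inner product is therefore at most $\frac14\|\mathbf E[\tilde U|v]\|^2$, which gives
$$\langle u_1,u_2\rangle\le\rho\beta_1\beta_2+o(1)S.\tag{18}$$

**Correlation of the estimates:** We have $\Gamma=K_0^{-1}\big(\tilde\Delta+(\tilde k-k)z\big)$. For $|\alpha|^2=O(\rho)$, the map $\alpha\mapsto C_x\alpha/(1+\alpha^TC_x\alpha)$ has Jacobian $I+O(\rho)$. So $K_0^{-1}(\tilde k-k)=\beta+O(\rho|\beta|)$. Since $\|z-n\|=O(\sqrt\rho)$, Lemma 2 and (17) give
$$\|\mathbf E[\Gamma_m|v,n]-\beta_mn\|\le C\sqrt S,\qquad \|\mathbf E[U|v,n]\|\le C\sqrt S.$$
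By (13) and (14), it follows that
$$\|\bar h_m-\beta_mn\|\le C\big(\sqrt S+\sqrt\rho\,\chi\big).\tag{19}$$

**Conclusion:** We have $B=\rho+O(\rho^{3/2})$ and $d=1+O(\rho)$. The terms in $\beta_1\beta_2$ coming from (18) and (19) thus cancel to leading order. Using (17) for the remainder,
$$2B\langle\bar h_1,\bar h_2\rangle-2d^2\langle u_1,u_2\rangle\ge-o(1)S-C\big(\sqrt\rho\,S+\rho\sqrt S\,\chi+\rho^2\chi^2\big).$$
For small $\rho$ we have $\sigma\ge\frac12\rho^{3/2}$, and $2\rho\sqrt S\chi\le\rho^{1/4}(S+\rho^{3/2}\chi^2)$. Lemma 1 therefore gives
$$J\ge(1-o(1))\big(S+\tfrac12\sigma\chi^2\big)\ge0,$$
contradicting (16). ∎

### D. Arbitrary correlation: proof of Theorem 3

Fix $\rho$ and $P_{LT}<P<P^*$. Constants may now depend on both. We show that $J\ge0$ for small $\varepsilon$, treating bounded and large deviations of the encoders separately.

**1) Linear response.** The first-order part of $\Delta$ is $\mathcal LU=\mathbf E_{\mathbb Q}[y\,n_0U|z]$. We claim that for some $\kappa>0$ and all $u_1,u_2\in L^2$,
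$$\|\mathcal LU\|_{\mathbb Q}^2\le(1-\kappa)\,\mathcal C(u).\tag{20}$$

For polynomials $u_1,u_2,\phi$, Gaussian integration by parts gives
$$\mathbf E_{\mathbb Q}\big[(K_0^{-1}y)_m\,n_0U\phi(z)\big]=\mathbf E_{\mathbb Q}[u_m'\phi']-a\,\mathbf E_{\mathbb Q}[U\phi].$$
By (F3), both sides of (20) split over Hermite degrees. For $u_m=b_mH_j(x_m)$ and $t_j=jc^{j-1}/\sqrt T$,
$$\|\mathcal LU\|_{\mathbb Q}^2=d^2(t_j-2ac^j)^2b_+^2+\lambda_2^2t_j^2b_-^2,$$
$$\mathcal C(u)=d^2\big(1+2P(1+\rho^j)\big)b_+^2+d^2\big(1+2P(1-\rho^j)\big)b_-^2.$$

Let $q=1-1/T$, so that $c^2=q\lambda_1/2$. For $j\ge2$,
$$t_j^2=jq^{j-1}(1-q)\cdot j\Big(\frac{1+\rho}2\Big)^{j-1}\le\frac12\cdot\frac{1-\rho^j}{\lambda_2},$$
where the second factor is bounded by Jensen's inequality on $[\rho,1]$.

*The $+$ direction.* We have $t_j^2<1+2P$ for all $j$, because $t_0=0$, $t_1^2=1/T$, and $P>P_{LT}$ implies $1+2P>1/\lambda_2$. Also $4Pc^{2j}\le2P(1+\rho^j)$ by convexity. Hence
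$$(t_j-2ac^j)^2\le\max(t_j^2,4Pc^{2j})<1+2P(1+\rho^j).$$

*The $-$ direction.* The case $j=0$ is trivial. The case $j=1$ reduces to $\lambda_2^2T<\lambda_1^2(1+2P\lambda_2)$, which holds because $\lambda_2<\lambda_1$. For $j\ge2$ it suffices that $d^2(1+2P)>d>\lambda_2/2$, and the last inequality follows from $c<(1+\rho)/2$.

All these inequalities are strict, and the ratios of the two sides tend to zero as $j\to\infty$. This proves (20).

**2) Large deviations.** We claim that there are $\tau,\kappa,C>0$ such that, for all real $(x_1,x_2,n,u_1,u_2)$ with $x_1^2\le(1+\tau)z^2/T$,
$$|y|^2\le(1-\kappa)d^2(1+2P)u_1^2+C\big((x_2-\rho x_1)^2+n^2+u_2^2\big).\tag{21}$$
By homogeneity and compactness, it suffices to prove $|y|^2<d^2(1+2P)u_1^2$ for nonzero vectors with $x_2=\rho x_1$, $n=u_2=0$ and $x_1^2\le z^2/T$.

Such a vector has $u_1\ne0$, so scale it to $u_1=\sqrt T$. Then $z=\sqrt T(cx_1+1)$, and the constraint becomes $-1/(1+c)\le x_1\le1/(1-c)$. The convex function $|y|^2$ has endpoint values
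$$1+\frac{(c+\rho)^2}{(1+c)^2}\qquad\text{and}\qquad1+\frac{(c-\rho)^2}{(1-c)^2},$$
while $d^2(1+2P)T=1+\rho(2+\rho-2c^2)$. The required inequalities are thus $G(-c)<0$ and $G(c)<0$. Both hold, since $c<c^*$ and $G(-c)=G(c)-4\rho cd$.

**3) Splitting the code.** Fix $\ell\ge2$. Below, $C$ does not depend on $\ell$, and $o(\cdot)$ refers to $\varepsilon\to0$ with $\ell$ fixed.

Let $\mathcal E_m=\{|u_m|>\ell\}$ and $\mathcal E=\mathcal E_1\cup\mathcal E_2$, so that $\Pr\mathcal E\le\varepsilon/\ell^2$. Write
$$u_m^\sharp=u_m\mathbf 1_{\mathcal E_m},\qquad u_m^\flat=u_m-u_m^\sharp,\qquad U^\flat=u_1^\flat+u_2^\flat.$$
For $1\le s'<2$, Hölder's inequality gives $\|u_m^\sharp\|_{s'}=o(\sqrt\varepsilon)$. By (F4), $\mathbf E|u_1^\sharp u_2|+\mathbf E|u_1u_2^\sharp|=o(\varepsilon)$. Therefore
$$\mathcal C(u)=\mathcal C(u^\flat)+d^2(1+2P)\sum_m\|u_m^\sharp\|^2+o(\varepsilon).\tag{22}$$

Let $\mathcal F$ be the part of $\mathcal E$ on which $x^TC_x^{-1}x+n^2\le(1+\tau)z^2/T$. Put $L_1=L\mathbf 1_{\mathcal E^c}$ and $L_2=L\mathbf 1_{\mathcal E\setminus\mathcal F}$. Conditioning on $\mathbf 1_{\mathcal F}$ as well as $z$, Jensen's inequality gives
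$$\|\Delta\|^2\le\mathbf E[|y|^2;\mathcal F]+\mathbf E_{\mathbb Q}\frac{\big|\mathbf E_{\mathbb Q}[y(L_1+L_2)|z]\big|^2}{\mathbf E_{\mathbb Q}[L_1+L_2|z]}.\tag{23}$$

Since $x^TC_x^{-1}x\ge x_m^2$, we may apply (21) on $\mathcal F\cap\{|u_1|\ge|u_2|\}$, and its mirror image on the rest of $\mathcal F$. The first set lies in $\mathcal E_1$, which is independent of $(x_2-\rho x_1,n)$. On it, $u_2^2\le|u_1^\sharp u_2|$. Thus
$$\mathbf E[|y|^2;\mathcal F]\le(1-\kappa)d^2(1+2P)\sum_m\|u_m^\sharp\|^2+C\varepsilon/\ell^2+o(\varepsilon).\tag{24}$$

**4) The second term of (23).** Write $I=x^TC_x^{-1}x+n^2$. The density of $(x,z)$ is a constant times $e^{-I/2}$. On $\mathcal E\setminus\mathcal F$,
$$|y|^2\le CI,\qquad e^{-I/2}\le e^{-z^2/(2T)}\,e^{-\tau I/(2+2\tau)}.$$
Integrating over $x$ gives $\mathbf E_{\mathbb Q}[|y|^2L_2|z]\le C$ for every $z$. By Cauchy–Schwarz,
$$\big\|\mathbf E_{\mathbb Q}[yL_2|z]\big\|_{\mathbb Q}^2\le C\Pr\mathcal E\le C\varepsilon/\ell^2.$$

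For $L_1$, Taylor's formula gives
$$|L_1-1-n_0U^\flat|\le C_\ell\,e^{3\ell|n_0|}\big((U^\flat)^2+\mathbf 1_{\mathcal E}\big).$$
The last factor is a function of $x$ that is bounded for fixed $\ell$ and has mean $O(\varepsilon)$. Apply Hölder's inequality in $x$, using (F4) for $\mathbb Q$. We obtain $s>2$ with conjugate exponent $s'$, and a function $F(z)\in L^s(\mathbb Q)$ independent of the code, such that
$$\big|\mathbf E_{\mathbb Q}[yL_1|z]-\mathcal LU^\flat\big|\le\varepsilon^{1/s'}F,\qquad \big|\mathbf E_{\mathbb Q}[L_1|z]-1\big|\le\sqrt\varepsilon\,F.$$

The set $\mathcal A=\{\sqrt\varepsilon F>1/\ell\}$ has $\mathbb Q$-probability $O(\varepsilon^{s/2})$. Its contribution to (23) is at most $\mathbf E_{\mathbb Q}[|y|^2(L_1+L_2);\mathcal A]$. This is $o(\varepsilon)$, by the bound on $L_2$ and by Hölder's inequality with $L_1\le e^{2\ell|n_0|}$.

Outside $\mathcal A$, the denominator in (23) is at least $1-1/\ell$. The second term of (23) is therefore at most $\|\mathcal LU^\flat\|_{\mathbb Q}^2+C\varepsilon/\ell+o(\varepsilon)$.

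Combining this with (20), (22) and (24),
$$J\ge\kappa\,\mathcal C(u)-C\varepsilon/\ell-o(\varepsilon).$$
Since $\mathcal C(u)\ge d^2\varepsilon$, taking $\ell$ large and then $\varepsilon$ small gives $J\ge0$. ∎

Inequality (20) holds throughout $P_{LT}<P<1/(2\lambda_2)$, a range that extends past $P^*$. The loss of optimality at $P^*$ is therefore invisible to a second-variation test.

## V. Numerical values

The table evaluates (1) and (2), with SNR on a linear scale.

| $\rho$ | 0 | 0.01 | 0.1 | 0.3 | 0.5 | 0.95 |
|---|---|---|---|---|---|---|
| $P_{LT}$ | 0 | 0.0100 | 0.101 | 0.330 | 0.667 | 9.74 |
| $P^*$ | 0 | 0.0177 | 0.150 | 0.434 | 0.813 | 9.98 |

The first and last columns are the main cases simulated in [4]. By Theorem 1, a zero-delay code beats uncoded transmission at every SNR when $\rho=0$, and at every SNR from 10 dB upward when $\rho=0.95$. Neither case needs time sharing or unequal powers. The gain in (4) is small: the jump scheme locates the threshold and is not intended as a practical code.

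## VI. Summary and future research

A single jump in each encoder improves on uncoded transmission whenever the SNR exceeds $P^*(\rho)$. For sufficiently weak correlation, no zero-delay code improves on it at or below $P^*$. For every $0<\rho<1$, no sufficiently close code does so below $P^*$.

We have not evaluated $\rho_0$, and we have not proved global optimality on all of $(P_{LT},P^*]$ for $\rho>\rho_0$. We conjecture that it holds. By Lemma 1, it would suffice to dominate the two correlation terms in (11). Our proof also leaves open whether $P^*$ is the threshold for codes of unbounded length.

## Appendix: Proof of Lemma 2

We drop the tildes. Thus $\mathbf EU=0$, $\mathbf E[xU]=0$, and $|\alpha|^2+\|U\|^2=O(\rho)$. Put
$$\theta=\min(U^2,1),\quad \Theta=\mathbf E\theta,\quad U_0=U\mathbf 1\{|U|\le1\},\quad \Theta'=\mathbf E_{\mathbb Q}\min(|\Delta|^2,1).$$
Gaussian integration gives
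$$\|\sqrt L-1\|_{\mathbb Q}^2=2\mathbf E\big(1-e^{-U^2/8}\big),\qquad \|\sqrt{L'}-1\|_{\mathbb Q}^2=2\mathbf E_{\mathbb Q}\big(1-e^{-\Gamma\cdot\Delta/8}\big).$$
These are within constant factors of $\Theta$ and $\Theta'$, respectively. By (F2),
$$\Theta\le C(\Theta'+S),\qquad \Theta'\le C(\Theta+S).\tag{25}$$

**Step 1: $\Theta+\Theta'\le C\delta^2$.** Let $\omega(z)$ be a unit vector with $\Delta=|\Delta|\omega$. For $M\ge2$, let $[\cdot]_M$ denote clipping to $[-M,M]$, and put
$$\psi=M-[\omega\cdot y]_M\in[0,2M].$$
Given $z$, the variable $\omega\cdot y$ is Gaussian with variance $1+o(1)$ under both $\mathbb Q$ and $\mathbb Q'$. Its mean is $0$ under $\mathbb Q$ and $|\Delta|$ under $\mathbb Q'$. Hence, for an absolute constant $c_0\in(0,1)$,
$$\mathbf E_{\mathbb Q}[\psi|z]=M,\qquad \mathbf E_{\mathbb Q}[\psi L'|z]\le M-c_0\min(|\Delta|,1).$$

Let $\tau(z)^2=\mathbf E_{\mathbb Q}[(\sqrt L-\sqrt{L'})^2|z]$. Then $\mathbf E_{\mathbb Q}\tau^2\le S$ by (F2), and $\mathbf E_{\mathbb Q}[|L-L'|\,|z]\le2\tau+\tau^2$. Moreover, $e^t\ge1+t$ and $L\ge0$ imply
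$$L\ge1+n_0U_0-\theta.$$
Multiply this by $\psi\ge0$ and take conditional expectations. Where $\tau\le1$ we get
$$c_0\min(|\Delta|,1)\le6M\tau+2M\,\mathbf E_{\mathbb Q}[\theta|z]+\big|\mathbf E_{\mathbb Q}[\psi n_0U_0|z]\big|,\tag{26}$$
and where $\tau>1$ the inequality is trivial.

Let $\Lambda$ be the density in (F4) for $(x,z)$ under $\mathbb Q$. Since $\Lambda\to1$ and $\mathbf E\theta^2\le\Theta$, the norm of $\mathbf E_{\mathbb Q}[\theta|z]$ is at most $\Theta+o(1)\sqrt\Theta$.

For the last term of (26), write $\psi n_0\Lambda=z(M-\omega\cdot x)+\varrho$, where
$$\varrho=\psi(n_0\Lambda-z)+z\big(\omega\cdot x-[\omega\cdot x]_M\big)+z\big([\omega\cdot x]_M-[\omega\cdot y]_M\big).$$
The third summand is at most $|k|z^2$ in magnitude. Under the product law, $\|\varrho\|\le\gamma_M+o(1)M$, where $\gamma_M\to0$ as $M\to\infty$.

Because $U$ is orthogonal to affine functions of $x$, Hölder's inequality gives, for every unit vector $\omega$,
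$$\big|\mathbf E[(M-\omega\cdot x)U_0]\big|=\big|\mathbf E[(M-\omega\cdot x)U;\,|U|>1]\big|\le CM\|U\|\Theta^{1/4}.$$

Square (26), integrate, and use (25):
$$\Theta\le C\Big(M^2S+M^2\Theta^2+\big(\gamma_M^2+o(1)M^2\big)\Theta+M^2\|U\|^2\sqrt\Theta\Big).$$
Choose $M$ large and then $\rho$ small, so that the term linear in $\Theta$ is at most $\Theta/2$. Since $\Theta\le\|U\|^2$, it follows that $\Theta\le C\delta^2$. By (25), the same holds for $\Theta'$.

**Step 2: Conditioning on $v$.** By Hölder's inequality and Step 1,
$$\|U\|_{4/3}\le\sqrt\Theta+\|U\|\Theta^{1/4}\le C\delta.$$
Apply (F4) to the pair $(x,v)$, whose canonical correlation tends to zero. Since $\mathbf EU=0$,
$$\|\mathbf E[U|v]\|=o(1)\delta,\qquad \big\|\mathbf E[(1+|x|)|U|\,|v]\big\|\le C\delta.\tag{27}$$

**Step 3: The estimate of $\Delta$.** Let $\mathcal Z=\{|\Delta|>1\}$, so that $\mathbb Q(\mathcal Z)\le\Theta'\le C\delta^2$. Pointwise,
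$$|\Delta|\le\min(|\Delta|,1)+|y-\Delta|\mathbf 1_{\mathcal Z}+|y|\mathbf 1_{\mathcal Z}\mathbf 1\{L\le e\}+|y|\mathbf 1\{L>e\}.$$
Each of the first three terms has squared $\mathbb P$-norm at most $C\delta^2$:

- For the first, use $L\le2+2(\sqrt L-1)^2$ and Step 1.
- For the second, note that under $\mathbb Q'$ the vector $y-\Delta\sim\mathcal N(0,K_0)$ is independent of $z$. Then (F1) with $F=\frac14|y-\Delta|^2\mathbf 1_{\mathcal Z}$ gives the bound $4S+C\,\mathbb Q(\mathcal Z)$.
- For the third, independence of $y$ and $z$ under $\mathbb Q$ gives the bound $e\,\mathrm{tr}(K_0)\,\mathbb Q(\mathcal Z)$.

For the fourth term, $\log L=nU+U^2/2$ under $\mathbb P$. So $L>e$ requires $|U|>1$ or $|nU|>\frac12$, which gives
$$\mathbf 1\{L>e\}\le(1+2|n|)\min(|U|,1).$$
As $|y|\le C(|x|+|n|+|U|)$, the fourth term is at most $C(1+|n|)^2(1+|x|)|U|$. The noise is independent of $(x,v)$, so by (27) the conditional expectation of this bound given $(v,n)$ has norm at most $C\delta$. Adding the four bounds gives $\|\mathbf E[\Delta|v,n]\|\le C\delta$. ∎
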